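\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}
\newcommand{\T}{^{\rm T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SH}{\mathcal{S}_H}
\newcommand{\SR}{\mathcal{S}_R}
\newcommand{\pen}{\mathcal{P}}

\title{Common Effects Can Mask Sources of Heterogeneity\\ in High-Dimensional Penalized Mixture Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneity pursuit fits an $\ell_1$ penalized mixture regression to separate predictors with a common effect from the few whose effects differ among latent clusters. We show that in high dimensions the penalty on the common effects can erase the clusters altogether. Consider a sparse model with Gaussian predictors, $p\ge n^{1+\nu}$, and fixed sources of heterogeneity. Let $\kappa_n$ be $\sqrt{\log p/n}$ times the $\ell_1$ norm of the scaled common effects. Suppose that the true variances are equal and the fitted variances have a bounded ratio. If $\kappa_n$ exceeds a large multiple of $\log n$, then with probability tending to one the mixture likelihood on every sufficiently large $\ell_1$ ball is maximized \emph{exactly by a single regression}. The order $\log n$ is sharp. As a consequence, the globally optimized lasso estimator tuned by BIC selects no source, and neither does the adaptive estimator built from it. For arbitrary fixed variances, we also show that some tuning yields a local maximizer that is consistent for the parameters and fitted values if and only if $\kappa_n\to0$. With $p_0$ effects of unit size, this requires $n\gg p_0^2\log p$.
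\end{abstract}

\section{Introduction}

Finite mixture regression describes a population in which the relation between a response and $p$ predictors varies over unobserved clusters. With many candidate predictors, it is usually fitted by penalized likelihood \citep{khalili07,stadler10}. \citet{li20} refined this approach by splitting each variance-scaled coefficient into a common effect and cluster-specific deviations. An $\ell_1$ penalty on both parts selects the $p_0$ relevant predictors and, among them, the $p_{00}$ \emph{sources of heterogeneity}. They proved estimation and selection consistency for fixed $p$. They also pointed out that the method can save many parameters when $p_{00}\ll p_0\ll p$, and they left the theory for growing $p$ open.

Existing results on penalized mixture likelihoods leave out an important part of that regime. The oracle inequalities of \citet{stadler10}, \citet{meynet13} and \citet{devijver15} allow $p\gg n$ but keep the regression functions bounded, so the common effects cannot accumulate. The recent analysis of overspecified mixtures by \citet{khalili26} keeps $p$ fixed. Still, one might expect strong common effects to be harmless. When the variances are equal, these effects do not change the distances between the clusters, and an ordinary lasso estimates them well once $n\gg p_0\log p$.

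In this paper, we show that strong common effects can make the method miss every source. For example, let
\begin{equation}\label{eq:ex}
y=\pm100\,x_1+x_2+\cdots+x_{p_0}+\epsilon,\qquad p=n^2,\qquad p_0=\lceil n^{0.6}\rceil,
\end{equation}
with a fair random sign and independent standard normal predictors and error. Fit the criterion of \citet{li20} with equal variances, or with any fixed bound on their ratio. With probability tending to one, its global maximizer sets every cluster-specific effect to zero. This holds simultaneously for all tuning parameters from zero to well above the usual level $\sqrt{\log p/n}$. The fit remains a single regression even if $x_1$ is known to be the only source and its coefficients are left unpenalized. We identify the sharp signal size at which the likelihood collapses in this way, and the sharp signal size at which consistent local maximizers cease to exist.

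The closest earlier observation is due to \citet{sun10,sun12}, who showed for a single regression that penalizing the scaled coefficients biases the estimated noise level upward. It is also known that mixture components merge when the working variance is fixed at too large a value \citep{rose90}; see \citet{serov26} for a recent study of variance misspecification. These facts suggest a problem that a smaller penalty would cure. Our result shows that it does not. The variances are estimated, the collapse is exact, and it persists down to the interpolation limit, where the fitted variance tends to zero. The proof verifies the gradient criterion of \citet{lindsay83} over a high-dimensional family of components, by bounding what a component can gain from abandoning a subset of the observations.

The obstruction belongs to the estimation criterion. Quadratic sample size requirements also arise as computational barriers in symmetric sparse mixtures \citep{fan18,arpino23}, but in \eqref{eq:ex} a lasso followed by one screening step finds the source.

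\section{Mixture Effects Model in High Dimensions}

\subsection{An Overview of Regularized Mixture Effects Regression}

In component $j\in\{1,\ldots,m\}$, which has probability $\pi_j$, the response is $y=x\T b_j+\sigma_j\epsilon$ with $\epsilon\sim N(0,1)$. Write
\[
\rho_j=\sigma_j^{-1},\qquad \phi_j=\rho_jb_j=\beta_0+\beta_j,\qquad \sum_{j=1}^m\beta_j=0,
\]
and let $\theta$ collect the parameters. Predictor $k$ is relevant if some $\phi_{jk}\ne0$. It is a source of heterogeneity if $\beta_{jk}\neq0$ for some $j\ge1$. For $n$ independent observations, the non-adaptive estimator of \citet{li20} maximizes
\begin{equation}\label{eq:crit}
\ell(\theta)-\lambda\pen(\theta),\qquad
\ell(\theta)=\frac1n\sum_{i=1}^n\log\sum_{j=1}^m\pi_j\rho_je^{-(\rho_jy_i-x_i\T\phi_j)^2/2},\qquad
\pen(\theta)=\sum_{j=0}^m\|\beta_j\|_1 .
\end{equation}
The pair $(m,\lambda)$ is chosen to minimize $\mbox{BIC}=-2n\ell+\mbox{df}\log n$. Here df equals $2m-1$, plus the number of nonzero $\beta_{jk}$, minus the number of selected sources. The adaptive estimator weights $|\beta_{jk}|$ by a negative power of the absolute value of an initial estimate, so an initial zero stays at zero.

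For $K\ge1$, let $\Theta_K$ be the set of parameters with $\max_j\sigma_j\le K\min_j\sigma_j$, as in \citet{hathaway85}. We allow zero mixing probabilities. The case $K=1$ is the equal-variance version of the method. For given data with a nonzero response, $\ell$ grows at most logarithmically in $\pen$ on $\Theta_K$, and for bounded $\pen$ it tends to $-\infty$ as $\rho_1\to0$ or $\infty$. Thus \eqref{eq:crit} has a maximizer on $\Theta_K$ for each $\lambda>0$.

\subsection{Few Sources and Many Common Effects}

Stars denote true values. The true sets of relevant predictors and sources are $\SR$ and $\SH$, and $p_0=|\SR|$. The component label, the predictors and $\epsilon$ are independent.

\begin{condition}\label{c1}
The predictors are $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$. Moreover, $p\ge n^{1+\nu}$ for a fixed $\nu>0$, and $p_0\log p\log n=o(n)$.
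\end{condition}

\begin{condition}\label{c2}
The true model has $m^*\geq2$ distinct components. The number $m^*$, the values $\pi_j^*>0$ and $\sigma_j^*>0$, the nonempty set $\SH$, and all coefficients of the predictors in $\SH$ do not depend on $n$.
\end{condition}

The other common effects may vary freely with $n$. We measure their total size by
\[
\kappa_n=\lambda_0\|\beta_0^*\|_1,\qquad \lambda_0=\sqrt{\log p/n}.
\]
From now on $X$ is the $n\times p$ design matrix, $y$ also denotes the response vector, and $\langle u,v\rangle_n=u\T v/n$, with norm $\|\cdot\|_n$.

\section{Asymptotic Properties}

We begin with the likelihood itself. Fix a set $U\subseteq\SH$ of unpenalized predictors, possibly empty, and put $N(\phi)=\sum_{k\notin U}|\phi_k|$. The best log-likelihood of a single regression of size at most $L$ is
\begin{equation}\label{eq:V}
V(L)=\max_{\rho>0,\ N(\phi)\le L}\Big\{\log\rho-\tfrac12\|\rho y-X\phi\|_n^2\Big\}.
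\end{equation}
We compare it with mixtures in which \emph{each} component may have size $L$.

\begin{theorem}[Collapse of the Mixture]\label{th1}
Assume Conditions \ref{c1} and \ref{c2} and equal true variances.

(a) Fix $m\ge1$ and $K\ge1$. There is a constant $A$, depending only on $m$, $K$ and the fixed quantities in the conditions, with the following property. If $\kappa_n\ge A\log n$, then with probability tending to one,
\[
\ell(\theta)\le V(L)\quad\mbox{for all }L\ge\bar L:=A\sqrt{p_0\log n}\mbox{ and all }\theta\in\Theta_K\mbox{ with }\max_jN(\phi_j)\le L.
\]
Equality requires all components of positive probability to have the same variance and the same fitted values.

(b) Let $U=\emptyset$. If $\kappa_n=o(\log n)$, then with probability tending to one there are $L\ge1/\lambda_0$ and a two-component $\theta\in\Theta_1$ with $\max_j\|\phi_j\|_1\le L$ and $\ell(\theta)>V(L)$.
\end{theorem}

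Since $1/\lambda_0\gg\bar L$, part (b) shows that the order $\log n$ in part (a) cannot be lowered. Part (a) places no penalty on the differences between components. It therefore applies to an oracle version of the method as well as to the method itself.

\begin{corollary}[No Source Is Selected]\label{cor}
Under the assumptions of Theorem \ref{th1}(a), the following hold with probability tending to one. Put $\bar\lambda=1/(4\bar L)$, so that $\bar\lambda/\lambda_0\to\infty$.

(a) For all $\lambda\in(0,\bar\lambda]$, every maximizer of \eqref{eq:crit} on $\Theta_K$ has $\widehat\beta_1=\cdots=\widehat\beta_m=0$.

(b) Suppose that cluster-specific effects are allowed only on $\SH$, and the penalty is replaced by $\lambda\sum_{k\notin\SH}|\beta_{0k}|$. For all $\lambda\in(0,\bar\lambda]$ and every maximizer on $\Theta_K$, the components of positive probability are identical.

(c) Let BIC choose among the maximizers of \eqref{eq:crit} on $\Theta_K$, with at most $m$ components and any grid of positive $\lambda$ that contains a value of exact order $\lambda_0$. The chosen fit selects no source. Neither does the adaptive estimator with weights taken from it.
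\end{corollary}

In particular, for $\lambda\le\bar\lambda$, a global maximizer of the unrestricted criterion can select a source only if its ratio of standard deviations exceeds $K$, where $K$ is any constant.

The theorems of \citet{li20} assert the existence of a good \emph{local} maximizer. We next determine when a consistent one exists. For $m=m^*$, define
\[
D(\theta)=\min\max_j\big\{|\pi_j-\pi_j^*|+|\sigma_j-\sigma_j^*|+\|b_j-b_j^*\|_2+\|X(b_j-b_j^*)\|_n\big\},
\]
where the minimum is over relabelings. The last term prevents a fit that reproduces the noise from counting as consistent.

\begin{theorem}[Threshold for Consistency]\label{th2}
Assume Conditions \ref{c1} and \ref{c2}, and let $m=m^*$. The true variances may differ.

(a) Suppose $\kappa_n\to0$. Choose $\lambda$ with $\lambda/\lambda_0\to\infty$ and $\lambda(1+\|\beta_0^*\|_1)\to0$, and fix $K>\max_j\sigma_j^*/\min_j\sigma_j^*$. Any maximizer $\widehat\theta$ of \eqref{eq:crit} on $\Theta_K$ satisfies $D(\widehat\theta)=o_p(1)$. With probability tending to one, it is a local maximizer of the unrestricted criterion and its selected sources include $\SH$.

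(b) Suppose $\liminf\kappa_n>0$. There is $\eta>0$ such that, with probability tending to one, \eqref{eq:crit} has no local maximizer with $D(\theta)\le\eta$ for any $\lambda\ge0$. The same holds simultaneously for all finite penalties $\Omega_0(\beta_0)+\Omega_1(\beta_1,\ldots,\beta_m)$ such that $\Omega_0$ is convex and invariant under permutations and sign changes of the coordinates, and $\Omega_1$ does not increase when its argument is multiplied by a number in $(0,1)$.
\end{theorem}

For common effects of unit size, $\kappa_n$ has order $p_0\lambda_0$. Theorem \ref{th2} then says that $n\gg p_0^2\log p$ is necessary and sufficient for consistency. With equal variances, Corollary \ref{cor} says that all sources are lost once $n\le c\,p_0^2\log p/(\log n)^2$ for a small constant $c$. Theorem \ref{th2}(b) also covers the elastic net, one of the alternatives suggested by \citet{li20}. All proofs are in the Supplementary Materials.

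\section{Computation}

The sources in \eqref{eq:ex} are easy to compute by other means. Fit an ordinary least squares lasso $\widetilde b$ on half of the sample, with tuning parameter $C\lambda_0$ for a sufficiently large constant $C$. On the other half, average $(x_{ik}^2-1)(y_i-x_i\T\widetilde b)^2$, and select predictor $k$ if this average exceeds $1/\log n$. This is the second-moment screening used in sparse phase retrieval \citep{cai16}, applied to residuals.

\begin{proposition}\label{prop}
Assume Conditions \ref{c1} and \ref{c2}, equal true variances, $\Sigma=I_p$ and $\log p=O(\log n)$. Whatever the value of $\kappa_n$, the selected set equals $\SH$ with probability tending to one.
\end{proposition}

In this setting, a sample size nearly linear in $p_0$ suffices to find the sources in polynomial time.

\section{Discussion}

We have shown that the high-dimensional reach of $\ell_1$ heterogeneity pursuit is limited by the total size of the common effects. When $\kappa_n$ is large, the standardized residuals of a single regression are too small throughout the range of tuning parameters considered. A moderate penalty inflates the variance, and a small penalty lets the irrelevant predictors absorb the residuals. Mixing only adds dispersion, so it cannot improve such a fit.

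Some questions remain. The order $\log n$ is sharp for Theorem \ref{th1}, but \eqref{eq:crit} also penalizes heterogeneity and may lose the sources earlier. For $1\lesssim\kappa_n\ll\log n$ we have proved only inconsistency. We do not know whether Corollary \ref{cor} holds with no bound on the variance ratio. Finally, our results do not cover non-convex penalties on the common effects, or adaptive weights taken from a different initial estimator. These are natural ways to try to pass the threshold.

\section*{Supplementary Materials}
\appendix

\section{Auxiliary Results}

We write $s=p_0$, $S=\SR$ and $H=\SH$, and abbreviate ``with probability tending to one'' to w.h.p. Positive constants $c,C$ may depend on $m$, $K$, the fixed quantities in the conditions, and the fraction $\alpha$ below. They never depend on $A$, $L$ or $n$. Note that $\lambda_0\sqrt{s\log n}\to0$. We use the standard symmetrization and contraction inequalities \citep{ledoux91}.

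\subsection{Properties of the Design}

Part (b) of the first lemma is a small-ball bound in the style of \citet{mendelson15}. Part (c) is a version of the quotient property of \citet{woj10}.

\begin{lemma}\label{l1}
Fix $\alpha\in(0,1)$. Under Condition \ref{c1}, the following hold w.h.p.

(a) $\|X\delta\|_n\le C(\|\delta\|_2+\lambda_0\|\delta\|_1)$ for all $\delta$.

(b) If $\delta\neq0$ and $\lambda_0\|\delta\|_1\le c\|\delta\|_2$, then $|x_i\T\delta|\le c\|\delta\|_2$ for at most $\alpha n$ indices $i$.

(c) For all $v\in\R^n$, at least $n$ coordinates of $X\T v/n$ have absolute value at least $c\lambda_0\|v\|_n$. Consequently, $v=X\delta$ for some $\delta$ with $\|\delta\|_1\le C\|v\|_n/\lambda_0$.
\end{lemma}

\begin{proof}
(a) Let $k=\lfloor\lambda_0^{-2}\rfloor$. There are at most $e^n$ sets of $k$ columns, so w.h.p.\ all these submatrices have operator norm at most $C\sqrt n$. Split $\delta$ into blocks of size $k$ in decreasing order of magnitude. Their Euclidean norms sum to at most $\|\delta\|_2+\|\delta\|_1/\sqrt k$.

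(b) Normalize $\|\delta\|_2=1$, and choose $t>0$ with $P(|x\T\delta|\le2t)\le\alpha/3$ for all such $\delta$. Take a $1/t$-Lipschitz function $\psi$ between the indicators of $[-t,t]$ and $[-2t,2t]$. The Rademacher average of $\{x\T\delta:\|\delta\|_1\le c/\lambda_0\}$ is at most $Cc$. For small $c\le t$, the expected uniform deviation of $n^{-1}\sum_i\psi(x_i\T\delta)$ from its mean is therefore at most $\alpha/3$. The bounded differences inequality gives the claim.

(c) Write $X=c_1G+X'$, where $c_1>0$ is a constant and $G$ has independent standard normal entries and is independent of $X'$. Given $X'$, the columns $X_k$ are independent. Let $\psi(t)=\min\{(|t|-c\sqrt{\log p})_+,1\}$ and $\gamma=\nu/(4+4\nu)$. A shift cannot decrease a centered normal two-sided tail probability. Hence, for small $c$ and large $p$,
\[
\E\{\psi(X_k\T v)\mid X'\}\ge p^{-\gamma}\quad\mbox{whenever }\|v\|_2=1.
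\]
By conditional symmetrization and contraction, the expected uniform deviation of $p^{-1}\sum_k\psi(X_k\T v)$ from its conditional mean is at most $C\sqrt{n/p}\le Cp^{-2\gamma}$. Thus w.h.p.\ every unit $v$ has at least $p^{1-\gamma}/2\ge n$ positive terms. The last assertion follows from the duality $\min\{\|\delta\|_1:X\delta=v\}=\max\{u\T v:\|X\T u\|_\infty\le1\}$.
\end{proof}

\subsection{A Single Regression Fitted to a Subset}

In the rest of this section and in Sections \ref{s:th1} and \ref{s:cor}, the true variances are equal. Rescaling $y$ only rescales the $\rho_j$, so we take $\sigma_j^*=1$. Put $b^*=\beta_0^*$ and $B=N(b^*)=\kappa_n/\lambda_0-O(1)$. If $Z_i$ is the component label, then
\[
y=Xb^*+\xi,\qquad \xi_i=\epsilon_i+x_i\T\beta^*_{Z_i}.
\]
The rows of $(X_H,\xi)$ are independent draws from a fixed finite mixture of nondegenerate centered normal laws. For any matrix of this kind, w.h.p.\ every $v$ in its column space satisfies
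\begin{equation}\label{eq:flat}
c\sqrt{\log n}\,\|v\|_n\le\|v\|_\infty\le C\sqrt{\log n}\,\|v\|_n .
\end{equation}
Indeed, the normalized Gram matrix has a nonsingular limit, and all rows have norm at most $C\sqrt{\log n}$. In each direction of a fixed fine net, some row has projection at least $c\sqrt{\log n}$. We also have $\|\xi\|_n\le C$ and $\|\xi\|_\infty\le C\sqrt{\log n}$ w.h.p.

Fix $\alpha\in(0,1)$. For $I\subseteq\{1,\ldots,n\}$ with $|I|\ge\alpha n$, let
\[
\ell_I(\rho,\phi)=\log\rho-\frac1{2n}\sum_{i\in I}(\rho y_i-x_i\T\phi)^2,\qquad V_I(L)=\max_{\rho>0,\,N(\phi)\le L}\ell_I(\rho,\phi).
\]
The maximum is attained because $(y_I,X_{I,U})$ has full column rank almost surely. Take any maximizer $(\rho,\phi)$. Let $w$ equal $\rho y-X\phi$ on $I$ and zero elsewhere, and set
\[
g=X\T w/n,\qquad \mu=\|g\|_\infty,\qquad \delta=\phi-\rho b^*.
\]
The relations \eqref{eq:kkt}--\eqref{eq:err} below hold w.h.p., simultaneously for all $I$ and $L>0$, with no assumption on $\kappa_n$.

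The optimality conditions are $\rho\langle y,w\rangle_n=1$, $g_U=0$ and $g\T\phi=\mu L$. In particular $w\neq0$, and with Lemma \ref{l1}(c) we obtain
\begin{equation}\label{eq:kkt}
\mu\ge c\lambda_0\|w\|_n>0,\qquad N(\phi)=L,\qquad \|w\|_n^2+\mu L=1 .
\end{equation}
Since $U\subseteq S$, every pair $(\rho,\phi)$, optimal or not, satisfies
\begin{equation}\label{eq:cone}
N(\phi)-\rho B\ge\|\delta_{S^c}\|_1-\|\delta_S\|_1\ge\|\delta\|_1-2\sqrt s\|\delta\|_2 .
\end{equation}
Also $\rho\langle w,\xi\rangle_n-\|w\|_n^2=g\T\delta\ge\mu\{N(\phi)-\rho B\}$. Hence
\begin{equation}\label{eq:basic}
\|w\|_n^2+\mu\|\delta\|_1\le C\rho\|w\|_n+2\mu\sqrt s\|\delta\|_2 .
\end{equation}
On $I$ we have $X\delta=\rho\xi-w$. Lemma \ref{l1}(b), with fraction $\alpha/2$, therefore gives $\|\delta\|_2\le C(\rho+\|w\|_n+\lambda_0\|\delta\|_1)$. Dividing \eqref{eq:basic} by $\mu$, and using \eqref{eq:kkt} and $\lambda_0\sqrt s\to0$, we conclude that
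\begin{equation}\label{eq:err}
\|\delta\|_1\le C\rho/\lambda_0+2\sqrt s\|\delta\|_2,\qquad \|\delta\|_2\le C(\rho+\|w\|_n).
\end{equation}

Define
\[
r=L/B,\qquad q=r+\sqrt s/L,\qquad \Delta_L=(1/\kappa_n+s/L^2)\log n .
\]

\begin{lemma}\label{l2}
Let $\kappa_n\ge\log n$. W.h.p., for all $|I|\ge\alpha n$ and $L\ge\sqrt{s\log n}$, every maximizer satisfies
\[
r/2\le\rho\le2r,\qquad \|\delta\|_2+\|w\|_n\le Cq,\qquad q\|w\|_n\log n\le C\Delta_L .
\]
\end{lemma}

\begin{proof}
Insert the second bound of \eqref{eq:err} into \eqref{eq:basic} and use $\mu\le1/L$. This gives $\|w\|_n+\|\delta\|_2\le C(\rho+\sqrt s/L)$. The first bound of \eqref{eq:err} then gives
\[
|L-\rho B|\le\|\delta\|_1\le C\rho/\lambda_0+Cs/L\le C(\rho B+L)/\log n .
\]
The first two assertions follow. For the third, if $r\le\sqrt s/L$, then $q\|w\|_n\le Cs/L^2$. Otherwise $q\le2r$, and \eqref{eq:kkt} gives $\|w\|_n\le C/(\lambda_0L)$. Thus $q\|w\|_n\le C/(\lambda_0B)\le C/\kappa_n$.
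\end{proof}

\subsection{Residuals of the Full Fit}

Let $(\widehat\rho,\widehat\phi)$ attain \eqref{eq:V}, and put $z=\widehat\rho y-X\widehat\phi$. These quantities depend on $L$.

\begin{lemma}\label{l3}
W.h.p., $\|z\|_\infty\le C\sqrt{\log n}\,\|z\|_n$ for all $L>0$.
\end{lemma}

\begin{proof}
Let $\mathcal C=\{v:X_U\T v=0,\ \|X\T v\|_\infty\le1\}$, and let $u_\tau$ be the Euclidean projection of $y/\tau$ on $\mathcal C$. The vector $u=z/(n\mu)$ belongs to $\mathcal C$, and $(X\widehat\phi)\T(v-u)\le0$ for all $v\in\mathcal C$. Thus $u=u_\tau$ for $\tau=n\mu/\widehat\rho$. As $\|X\T u\|_\infty=1$, Lemma \ref{l1}(a) and (c) give $c/\sqrt n\le\|u\|_2\le1$.

We cover this path by $n^2$ points. For $\tau'<\tau$, adding the two projection inequalities yields $\tau'\|u_{\tau'}-u_\tau\|_2^2\le(\tau-\tau')u_\tau\T(u_{\tau'}-u_\tau)$. The inner product is therefore nonnegative, and
\[
\|u_{\tau'}-u_\tau\|_2^2\le\|u_{\tau'}\|_2^2-\|u_\tau\|_2^2 .
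\]
For $1\le k\le n^2$, let $u^{(k)}$ be the unique point of the path with squared norm $k/n^2$, or zero if there is none. The path is continuous and tends to zero as $\tau\to\infty$. Each $u$ above is thus within distance $1/n$ of some $u^{(k)}$ of no larger norm.

Let $W$ be the column space of $(X_H,\xi)$, and condition on this matrix. We can write $X=X_HM+\widetilde X$, where $M$ is deterministic and $\widetilde X$ has i.i.d.\ centered normal rows, independent of $(X_H,\xi)$. If an orthogonal matrix $O$ fixes $W$ pointwise, then $(OX,Oy)$ has the same conditional law as $(X,y)$. This transformation sends $u^{(k)}$ to $Ou^{(k)}$, so the projection of $u^{(k)}$ on $W^\perp$ is spherically symmetric in $W^\perp$. With probability at least $1-n^{-3}$, all its coordinates are at most $C\sqrt{\log n}\|u^{(k)}\|_n$ in absolute value. The projection on $W$ is controlled by \eqref{eq:flat}. A union bound gives $\|u\|_\infty\le C\sqrt{\log n}\|u\|_n+1/n$, and $1/n\le C\|u\|_n$.
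\end{proof}

\subsection{The Gain from Deleting Observations}

For any $(\rho,\phi)$ with $N(\phi)\le L$, write $t=\rho/\widehat\rho$ and $d=\rho y-X\phi-z$. First-order optimality in \eqref{eq:V} says that
\begin{equation}\label{eq:first}
\log t\le t-1\le\langle z,d\rangle_n .
\end{equation}

\begin{lemma}\label{l4}
Let $\kappa_n\ge\log n$. W.h.p., for all $L\ge\sqrt{s\log n}$ and all $I$ with $\alpha n\le|I|<n$,
\[
V_I(L)-\ell_I(\widehat\rho,\widehat\phi)\le C\Delta_L|I^c|/n+C/n^2 .
\]
\end{lemma}

\begin{proof}
We first construct a set $\mathcal B_I$ of at most $n^3$ vectors that depends on the data only through the observations in $I$. It will have the following property. For each $L\ge\sqrt{s\log n}$ there are $b\in\mathcal B_I$ and $\rho>0$ with
\begin{equation}\label{eq:cand}
N(\rho b)\le L,\qquad \ell_I(\rho,\rho b)\ge V_I(L)-C/n^2,\qquad \rho(1+\|b-b^*\|_2)\le Cq .
\end{equation}

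Take a geometric grid of ratio $\exp(n^{-2})$ covering $[\sqrt{s\log n},n^2]$. At each grid point $L'$, take the maximizer $(\rho',\phi')$ of least Euclidean norm, and include $\phi'/\rho'$ in $\mathcal B_I$. Given $L\le n^2$, multiply the maximizer at the next grid point $L'\ge L$ by $L/L'$. This lowers $\ell_I$ by at most $n^{-2}$, so Lemma \ref{l2} gives \eqref{eq:cand}.

One more vector handles all $L>n^2$. Among the minimizers of $N(b)$ subject to $X_Ib=y_I$, where $X_I$ consists of the rows in $I$, let $b^\circ$ be the one closest to $b^*$. Put $N^\circ=N(b^\circ)>0$. The choice $\rho=L/N^\circ$ gives $\ell_I(\rho,\rho b^\circ)=\log(L/N^\circ)$. If $(\rho',\phi')$ is a maximizer at $L$, with residual $w$, it follows that
\[
L/N^\circ\le\rho'\le2r,\qquad N(\phi'/\rho')\le N^\circ.
\]
As $L\to\infty$, Lemma \ref{l2} keeps $\phi'/\rho'$ within distance $C$ of $b^*$, while its residual $w/\rho'$ tends to zero. Its limit points are interpolants of minimal $N$, so $\|b^\circ-b^*\|_2\le C$. Next, use Lemma \ref{l1}(c) to correct the residual $w$ and obtain an interpolant. With \eqref{eq:kkt}, this shows that
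\[
\rho'N^\circ\le L+C\|w\|_n/\lambda_0\le L+C/(\lambda_0^2L).
\]
Hence $V_I(L)\le\log\rho'\le\log(L/N^\circ)+C/(\lambda_0L)^2$. This proves \eqref{eq:cand} for $L>n^2$.

Let $T=I^c$ and $k=|T|$. The predictors in $T$ are independent of $\mathcal B_I$. For each $b\in\mathcal B_I$, a chi-square tail bound gives
\[
\sum_{i\in T}|x_i\T(b-b^*)|\le Ck\sqrt{\log n}\,\|b-b^*\|_2
\]
except with probability $n^{-6k}$. There are at most $n^{k+3}$ pairs $(T,b)$ for each $k$, so all these inequalities hold w.h.p.

Now apply \eqref{eq:first} to the pair $(\rho,\rho b)$ in \eqref{eq:cand}. We get
\begin{align*}
\ell_I(\rho,\rho b)-\ell_I(\widehat\rho,\widehat\phi)
&=\log t-\frac1n\sum_{i\in I}\big(z_id_i+\tfrac12d_i^2\big)\le\frac1n\sum_{i\in T}z_id_i\\
&\le\frac1n\sum_{i\in T}z_i\,\rho\{\xi_i-x_i\T(b-b^*)\}
\le C\frac kn\|z\|_\infty\,q\sqrt{\log n}.
\end{align*}
By Lemmas \ref{l2} and \ref{l3}, the last expression is at most $C\Delta_Lk/n$.
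\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{th1}}\label{s:th1}

\begin{proof}[Proof of part (a)]
Set $\alpha=1/(16K)$ and choose $M\ge1$ with $e^{-M^2/4}\le\alpha$. The function $(e^{-uv-v^2/2}-1+uv)/v^2$ extends continuously to $v=0$ and is negative when $u=0$. Hence there are $\eta\in(0,1/4]$ and $h\in(0,1]$ such that, for $|u|\le\eta$,
\begin{equation}\label{eq:quad}
e^{-uv-v^2/2}\le
\begin{cases}1-uv-hv^2/2,&|v|\le M,\\ \alpha,&|v|>M.\end{cases}
\end{equation}
The left side is also always at most 2. For $A\ge1$ and $L\ge\bar L$ we have $\Delta_L\le2/A$. Lemmas \ref{l2} and \ref{l3} give
\begin{equation}\label{eq:zsmall}
\|z\|_\infty^2\le C\|z\|_n^2\log n\le C/A .
\end{equation}
We take $A$ large enough that $\|z\|_\infty\le\eta$, and distinguish two cases.

\emph{Case 1: $\min_j\rho_j\le2r$.} By Lemma \ref{l2}, every component $(\rho,\phi)$ of $\theta$ has $t=\rho/\widehat\rho\le4K$. Its average likelihood ratio against the single regression is
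\[
R=\frac tn\sum_{i=1}^ne^{-z_id_i-d_i^2/2}.
\]
We claim that $R\le1$, with equality only if $t=1$ and $d=0$. Let $I=\{i:|d_i|\le M\}$. If $|I|<\alpha n$, then $R\le4K(2\alpha+\alpha)<1$. Otherwise, \eqref{eq:quad} and $\log v\le v-1$ give
\begin{equation}\label{eq:R}
\log R\le J-\frac{|I^c|}{2n},\qquad J=\log t-\frac1n\sum_{i\in I}\big(z_id_i+\tfrac h2d_i^2\big).
\end{equation}
If $I^c$ is empty, then \eqref{eq:first} gives $J\le\log t-t+1-h\|d\|_n^2/2$, which proves the claim. If not, consider the feasible point $(\rho_h,\phi_h)=(1-h)(\widehat\rho,\widehat\phi)+h(\rho,\phi)$. Concavity of the logarithm and Lemma \ref{l4} yield
\[
hJ\le\ell_I(\rho_h,\phi_h)-\ell_I(\widehat\rho,\widehat\phi)\le\frac{C|I^c|}{An}+\frac C{n^2}.
\]
For large $A$ and $n$, \eqref{eq:R} now gives $R<1$. This establishes the claim.

Let $R_j$ be the value of $R$ for component $j$. Jensen's inequality gives
\[
\ell(\theta)-V(L)\le\log\sum_j\pi_jR_j\le0 .
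\]
Equality forces $\rho_j=\widehat\rho$ and $X\phi_j=X\widehat\phi$ whenever $\pi_j>0$.

\emph{Case 2: $\min_j\rho_j=\tau r$ with $\tau>2$.} Then $N(b_j)\le B/2$ for every $j$. By \eqref{eq:cone}, the vector $\delta_j=b_j-b^*$ satisfies $\|\delta_j\|_1+B/2\le2\sqrt s\|\delta_j\|_2$. Apply Lemma \ref{l1}(b) with fraction $1/(2m)$. For at least half of the observations, $|x_i\T\delta_j|\ge cB/\sqrt s$ for all $j$. Since $B/\sqrt s\gg\log n\gg\|\xi\|_\infty$, these observations satisfy
\[
\min_j|\rho_jy_i-x_i\T\phi_j|\ge c\tau L/\sqrt s\ge c\tau\sqrt{\log n}.
\]
Therefore, uniformly in $\tau>2$ and for large $n$,
\[
\ell(\theta)\le\log(K\tau r)-c\tau^2\log n<\log(r/2)-\tfrac12\le V(L).\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
We find a fit with a large standardized residual at an observation of high leverage, and split it there. Choose $\zeta=\zeta_n\to0$ with $\zeta\log n/(1+\kappa_n)\to\infty$. Let $\widetilde b$ minimize $\frac12\|y-Xb\|_n^2+\zeta\lambda_0\|b\|_1$. It is almost surely unique \citep{tib13}. Let $\mathcal A$ be its support and $e=y-X\widetilde b$. Lemma \ref{l1}(c) gives $\|e\|_n\le C\zeta$, so $\widetilde b\ne0$ w.h.p. Set
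\[
\widehat\rho^{\,-2}=\langle y,e\rangle_n=\|e\|_n^2+\zeta\lambda_0\|\widetilde b\|_1,\qquad \widehat\phi=\widehat\rho\,\widetilde b,\qquad L=\|\widehat\phi\|_1 .
\]
This pair satisfies the optimality conditions of the concave problem \eqref{eq:V}, with $z=\widehat\rho e$ and $\mu=\widehat\rho\zeta\lambda_0$.

By \eqref{eq:err}, $\|\widetilde b-b^*\|_2\le C$ and $\lambda_0\|\widetilde b-b^*\|_1\le C$. On the other hand, $\langle\epsilon,X(\widetilde b-b^*)\rangle_n=\langle\epsilon,\xi-e\rangle_n=1+o_p(1)$, and $\|X\T\epsilon/n\|_\infty\le C\lambda_0$ w.h.p. Thus $\lambda_0\|\widetilde b-b^*\|_1\ge c$. The coordinates in $S$ contribute only $o(1)$ to this quantity, so $c\le\lambda_0\|\widetilde b\|_1\le C(1+\kappa_n)$. Moreover, \eqref{eq:basic} gives $\|e\|_n\ge c\zeta$. It follows that, w.h.p.,
\[
L^2\ge\frac c{\zeta\lambda_0^2},\qquad \|z\|_n^2\ge\frac{c\zeta}{1+\kappa_n}.
\]

Let $W'=W+\R z$. By the rotation invariance used in Lemma \ref{l3}, the projection of $z$ on $W^\perp$, if nonzero, has a uniform direction. So $W'$ is either $W$ or is distributed as the span of $W$ and an independent standard normal vector. Hence \eqref{eq:flat} holds on $W'$ w.h.p. Let $i$ be the first index maximizing $|z_i|$, and let $Q$ be the projection on $(W')^\perp$. The two sides of \eqref{eq:flat} give $z_i^2\to\infty$ and $Q_{ii}\to1$ in probability.

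For a normal response with identity covariance, the lasso satisfies $\E(\epsilon\T X\widetilde b)=\E\,{\rm rank}(X_{\mathcal A})$ for any design \citep{tib12}. Apply this conditionally on $X$ and the labels. On the event of Lemma \ref{l1}, it gives $\E\{n-{\rm rank}(X_{\mathcal A})\}=\E(\epsilon\T e)\le C\zeta n$. Let $P$ be the projection on ${\rm span}(X_{\mathcal A})\cap(W')^\perp$. Then ${\rm rank}(P)=n-o_p(n)$. Given $(X_H,\xi,z)$, the law of $P$ is invariant under rotations of $(W')^\perp$, so its conditional mean is a multiple of $Q$. Taking traces, we get
\[
\E(Q_{ii}-P_{ii})\le\E\{1-{\rm rank}(P)/{\rm rank}(Q)\}\to0 .
\]
Since $P_{ii}\le Q_{ii}$, it follows that $P_{ii}\to1$ in probability.

Let $d$ be the $i$th column of $P$. Then $\sum_l(z_l^2-1)d_l^2\ge z_i^2P_{ii}^2-P_{ii}>0$ w.h.p. Write $d=Xv$ with $v$ supported on $\mathcal A$. Since $0=z\T d=n\mu\,{\rm sgn}(\widehat\phi)\T v$, we have $\|\widehat\phi\pm tv\|_1=L$ for small $t>0$. The equal-weight mixture of $(\widehat\rho,\widehat\phi\pm tv)$ has
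\[
\ell-V(L)=\frac1n\sum_l\big\{\log\cosh(tz_ld_l)-\tfrac12t^2d_l^2\big\}=\frac{t^2}{2n}\sum_l(z_l^2-1)d_l^2+O(t^4),
\]
which is positive for small $t$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{s:cor}

\begin{proof}
(a) Take $U=\emptyset$. The sum-to-zero constraint gives $\|\beta_j\|_1\le\frac12\sum_{l=1}^m\|\beta_l\|_1$ for $j\geq 1$. Hence
\begin{equation}\label{eq:pen}
\pen(\theta)\ge\max_j\|\phi_j\|_1+\frac12\sum_{l=1}^m\|\beta_l\|_1 .
\end{equation}
A single regression, repeated $m$ times, has $\pen=\|\phi\|_1$. Let $\theta$ be a maximizer and $L=\max_jN(\phi_j)$. If $L<\bar L$, its criterion value is at most $V(\bar L)$ by Theorem \ref{th1}. But doubling both $\widehat\rho$ and $\widehat\phi$ at radius $\bar L$ gives the value
\[
V(\bar L)+\log2-\tfrac32\|z\|_n^2-2\lambda\bar L\ge V(\bar L)+\log2-\tfrac3{32}-\tfrac12>V(\bar L).
\]
So $L\ge\bar L$. Now $\ell(\theta)\le V(L)$ and $\pen(\theta)\ge L$, while a single regression attains $V(L)-\lambda L$. Both inequalities must be equalities, and \eqref{eq:pen} gives the result.

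(b) Take $U=H$. The penalty equals $\lambda N(\phi_j)$ for every $j$, and the same argument gives $L\ge\bar L$ and $\ell(\theta)=V(L)$. The components of positive probability thus share their variance and fitted values. Their coefficients can differ only on $H$, and $X_H$ has full column rank, so they are identical.

(c) A mixture with fewer than $m$ components can be written with $m$ components, so Theorem \ref{th1}(a) and part (a) apply to every candidate order. At a maximizer of \eqref{eq:crit}, differentiate along the ray that multiplies all $\rho_j$ and $\beta_0,\ldots,\beta_m$ by the same factor. With posterior probabilities $p_{ij}$, we get
\begin{equation}\label{eq:euler}
\frac1n\sum_{i,j}p_{ij}(\rho_jy_i-x_i\T\phi_j)^2+\lambda\pen(\theta)=1 .
\end{equation}
If $\lambda>\bar\lambda$, then $\max_j\|\phi_j\|_1\le4\bar L$. Theorem \ref{th1} and Lemma \ref{l2} give $\ell\le V(4\bar L)\le\log(8\bar L/B)$.

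Now take the grid value $\lambda\asymp\lambda_0$. By the proof of (a), its fit is a single regression attaining $V(L)$ for some $L\ge\bar L$, and its optimality conditions give $\mu=\lambda$. By \eqref{eq:zsmall}, $\|z\|_n=o(1)$. Thus $L\ge1/(2\lambda)$ by \eqref{eq:kkt}, and $\ell\ge\log\{1/(4\lambda B)\}-1/2$. If the fit has $k$ nonzero coefficients, Lemma \ref{l1}(a) gives
\[
\lambda k=\langle z,X{\rm sgn}(\widehat\phi)\rangle_n\le C\|z\|_n(\sqrt k+\lambda_0k).
\]
So $k=o(\lambda_0^{-2})$ and ${\rm df}\log n=o(n)$. Since $\lambda\bar L\to0$, this fit has smaller BIC than every fit with $\lambda>\bar\lambda$. Part (a) therefore applies to the chosen fit. All its cluster-specific effects are zero, and the adaptive estimator keeps them at zero.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

Let $\varphi$ be the standard normal density. Write $w_j=\rho_jy-x\T\phi_j$ and $a_j=\pi_j\rho_j$, so that the conditional density is $f_\theta=\sum_ja_j\varphi(w_j)$. Let $P_n$ denote the sample average and $f^*$ the true conditional density.

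\begin{proof}[Proof of part (a)]
Relations \eqref{eq:pen} and \eqref{eq:euler} hold for any data. They give $\|\widehat\phi_j\|_1\le1/\lambda=o(1/\lambda_0)$. Also $\ell(\widehat\theta)\ge\ell(\theta^*)-o(1)$. Since $-C-\epsilon^2/2\le\log f^*\le C$, we have $(P_n-\E)\log f^*=o_p(1)$, and $\ell(\widehat\theta)\ge-C$ w.h.p.

We first bound the $\widehat\rho_j$. The variables $y-x\T b$ have uniformly bounded densities, and $(\E y^2)^{1/2}\le C(1+\|\beta_0^*\|_1)=o(\sqrt n)$. For any constant $C$, the class
\begin{equation}\label{eq:class}
\{\rho y-x\T\phi:\ 0\le\rho\le C,\ \|\phi\|_1\le1/\lambda\}
\end{equation}
therefore has Rademacher average $o(1)$. As in Lemma \ref{l1}(b), w.h.p.\ every $b$ with $\|b\|_1\le1/\lambda$ has $|y_i-x_i\T b|\le c$ for at most $n/(2m)$ indices. If $\tau=\min_j\widehat\rho_j\ge1$, this gives $\ell(\widehat\theta)\le\log(K\tau)-c\tau^2$. Hence $\max_j\widehat\rho_j\le C$ w.h.p.

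For fixed $\gamma>0$, the function $\log\{\gamma+\sum_ja_j\varphi(w_j)\}$ is Lipschitz in $(w,a)\in\R^m\times[0,C]^m$. The vector contraction inequality \citep{maurer16} bounds its Rademacher average by a constant times the sum of those of its arguments. By \eqref{eq:class}, it obeys a uniform law of large numbers. With expectations over a new observation,
\[
-o_p(1)\le\E\log\frac{f_{\widehat\theta}+\gamma}{f^*}\le2\E\Big(\frac{f_{\widehat\theta}+\gamma}{f^*}\Big)^{1/2}-2\le-\E_x\!\int\big(f_{\widehat\theta}^{1/2}-f^{*1/2}\big)^2dy+C\sqrt\gamma .
\]
As $\gamma$ is arbitrary, the Hellinger distance between the fitted and true joint laws is $o_p(1)$.

To pass to parameters, consider any deterministic sequence of fits with $\rho_l\le C$ along which this distance tends to zero. Fix a true component $j$. Let the $p\times2m$ matrix $\Gamma$ have orthonormal columns whose span contains $\Sigma^{1/2}(b-b_j^*)$ for every fitted or true coefficient vector $b$. Under a component $(b,\sigma)$, the pair $(\Gamma\T\Sigma^{-1/2}x,\ y-x\T b_j^*)$ has the law of
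\[
(v,\ v\T u+\sigma\epsilon),\qquad v\sim N(0,I_{2m}),\qquad u=\Gamma\T\Sigma^{1/2}(b-b_j^*).
\]
Along a subsequence the weights converge, and each $(u,\sigma)$ converges or diverges in norm. Divergent components tend vaguely to zero. The others tend to nondegenerate normal laws that determine the limit of $(u,\sigma)$. The fitted and true vague limits agree, and distinct normal laws are linearly independent \citep{yakowitz68}. By Condition \ref{c2}, the true components stay separated. So the fitted components with $\|b_l-b_j^*\|_2\to0$ and $\sigma_l\to\sigma_j^*$ have total limiting weight $\pi_j^*$. Repeating this for each $j$ gives $m$ disjoint nonempty groups of fitted components. Each group is therefore a singleton.

This proves convergence of the first three terms in $D$. The fourth follows from Lemma \ref{l1}(a), because $\|\widehat b_j-b_j^*\|_1=O_p(1/\lambda)$. W.h.p.\ the weights are positive and the variance constraint is inactive, so $\widehat\theta$ is an unrestricted local maximizer. Finally, the coefficients on $H$ are fixed, so $\widehat\phi_{jk}\to\phi_{jk}^*$ in probability for $k\in H$, and these predictors are selected as sources.
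\end{proof}

\begin{proof}[Proof of part (b)]
For $k=1,2$, define
\[
F_k(w,a)=\frac{\sum_ja_jw_j^k\varphi(w_j)}{\sum_ja_j\varphi(w_j)}.
\]
Consider a local maximizer. Let $v\in\R^n$ list the values of $F_1$ at the observations. The gradient of $\ell$ in $\beta_0$ is $g=X\T v/n$, so $g\in\partial\Omega_0(\beta_0)$. For any signed permutation $\Pi$, the subgradient inequality gives $g\T\Pi\beta_0\le g\T\beta_0$. Choose $\Pi$ to align all signs with $g$ and to move $S$ onto the coordinates supplied by Lemma \ref{l1}(c). This gives $g\T\beta_0\ge c\lambda_0\|v\|_n\|\beta_{0,S}\|_1$.

Next shrink $(\rho_j,\beta_j)_{j\ge1}$ by a common factor, keeping $\beta_0$ fixed. The penalty does not increase. The derivative of $\ell$ in this factor at one, which is $1-P_nF_2-g\T\beta_0$, must thus be nonnegative. Hence every local maximizer satisfies
\begin{equation}\label{eq:nec}
P_nF_2+c\lambda_0\|\beta_{0,S}\|_1P_n|F_1|\le1 .
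\end{equation}

We show that this fails near the truth. At the true parameter, $F_k=\E(\epsilon^k\mid x,y)$, so $\E F_2=1$. Also $F_1f^*=-\partial_y\sum_j\pi_j^*\varphi(w_j^*)$. The last sum vanishes as $y\to\pm\infty$ and has maximum at least $\varphi(0)/m$. Thus $\E|F_1|\ge2\varphi(0)/m$. The event $\mathcal E=\{\min_j|w_j^*|\le M\}$ contains $\{|\epsilon|\le M\}$. Given a small $\gamma>0$, we can therefore choose $M$, independently of $n$, so that restricting either expectation to $\mathcal E$ lowers it by at most $\gamma$. The restricted variables are bounded and obey the law of large numbers.

The functions $F_k$ extend continuously to the compact set of $w\in[-\infty,\infty]^m$ with $\min_j|w_j|\le2M+1$ and $a$ in a small closed neighborhood of $a^*$. Furthermore,
\[
w_j=(\rho_j/\rho_j^*)w_j^*-\rho_jx\T(b_j-b_j^*).
\]
If $D(\theta)\le\eta$, then $\max_j|x_i\T(b_j-b_j^*)|\le\sqrt\eta$ for all but $m\eta n$ observations. By uniform continuity, for small enough $\eta$, w.h.p.\ all such $\theta$ satisfy
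\[
P_nF_2\ge1-2\gamma,\qquad P_n|F_1|\ge\varphi(0)/m .
\]
Finally, $\beta_0=m^{-1}\sum_j\rho_jb_j$ gives $\|(\beta_0-\beta_0^*)_S\|_1\le C\eta(\sqrt s+\|\beta_0^*\|_1)$. So $\lambda_0\|\beta_{0,S}\|_1\ge\kappa_n/2-o(1)$ for small $\eta$. Now \eqref{eq:nec} implies $c\kappa_n\le2\gamma+o(1)$, with $c$ independent of $\gamma$. This is a contradiction for small $\gamma$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
Let $\bar b=\sum_j\pi_j^*b_j^*$. The vectors $b_j^*-\bar b$ are fixed and supported on $H$. The variables $x_k(y-x\T\bar b)$ are therefore centered and uniformly subexponential, and their sample averages are all at most $C\lambda_0$ in absolute value w.h.p. The lasso basic inequality \citep{bickel09}, with the restricted eigenvalue bound implied by Lemma \ref{l1}(b), gives
\[
\|\widetilde b-\bar b\|_2^2=O_p(s\lambda_0^2)=o_p(1/\log n).
\]
Given $\widetilde b$, the screening statistic for predictor $k$ has mean
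\[
2\sum_j\pi_j^*(b_{jk}^*-\bar b_k)^2+2(\widetilde b_k-\bar b_k)^2 .
\]
The first term is a positive constant for $k\in H$ and is zero otherwise. When $\|\widetilde b-\bar b\|_2\le1$, the summands have uniformly bounded moments of each fixed order. As $p$ is polynomial in $n$, Rosenthal's inequality and a union bound show that all statistics are within $n^{-1/4}$ of their conditional means w.h.p. Thresholding at $1/\log n$ recovers $H$.
\end{proof}

\end{document}
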